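# How Large Must the Trees Be in Federated Learning with Function Space Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFun trains decision trees over a network by having each client refit its tree to its own data and its neighbors' trees. We ask how many leaves these trees need when the optimal consensus model is itself a tree with $s$ leaves. No fixed leaf budget suffices for all problems, even for $s=2$, with two features and exact local solvers. If the budget may change between rounds, the worst-case number of leaves needed for excess risk $\varepsilon$ is $s^{\Theta(\zeta^2/(\mu\varepsilon))}$ as $\varepsilon\to0$, where $\zeta$ measures client heterogeneity and $\mu$ is the curvature of the average risk. This holds with absolute constants on every connected regular graph, and two features are enough for the lower bound. We then show that clients who remember earlier models can approach the risk of the best $s$-leaf tree while fitting and exchanging only $s$-leaf trees. On regular graphs of bounded degree, the amount they must remember is optimal up to constants within a broad class of refitting methods.

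## 1 Introduction

In decentralized federated learning, clients improve their models by communicating with neighbors while their data stay in place. Most methods combine models through their parameters. This is not possible for decision trees, whose structure varies from client to client.

Function space methods compare predictions instead. FedFun (Anonymous) penalizes the squared $L^2$ distance between neighboring models and minimizes the penalized risk by proximal gradient steps. Trees are a showcase for the method because the penalty can be computed exactly for them. The analysis takes place in a Hilbert space, and bounded tree size enters only as an additive error in each step.

That error is hard to control. A sum of trees can need as many leaves as the product of their leaf counts, so a client must discard something in every round. Moreover, approaching consensus requires a large penalty and hence a small step, so a little discarded signal can cancel all the progress of a round. It is therefore unclear whether FedFun can learn a small tree using small trees.

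**Contributions:** We determine the model size that FedFun needs, and we show how to avoid this cost.

- **Failure of fixed budgets.** For every $S$ there is a problem whose optimum is a decision stump, but on which FedFun with $S$ leaves never uses the relevant feature, whatever its hyperparameters (Theorem 1).

- **A tight exponential law.** A growing budget gives a convergence guarantee for trees, forests and neural networks (Theorem 2). For trees it uses $s^{O(\zeta^2/(\mu\varepsilon))}$ leaves. No schedule of penalties, step sizes and shared budgets improves the exponent by more than a constant factor (Theorem 3).

- **Memory in place of size.** An iteration that accumulates past models competes with the best model of any class without leaving the class (Theorem 4). Methods that combine $N$ trees of $S$ leaves need $N\log S$ to be of order $\zeta^2\log s/(\mu\varepsilon)$ (Theorem 5).

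## 2 Related Work

The closest work is the FedFun paper. For quadratic risks with commuting Hessians that have a spectral gap, it proves linear convergence to within $O(1/\lambda)$ of the consensus optimum, where $\lambda$ is the penalty coefficient. It also shows that bounded per-step errors have a bounded effect. Our results are consistent with these theorems and supply the missing dependence on model size. Taya et al. (2022) and Jung et al. (2023) also couple neighbors through predictions, and Taya et al. (2026) add function-valued multipliers and evaluate them empirically. Afonin & Karimireddy (2022) show that repeated distillation loses information in kernel regression, and they recover it with an ensemble. Shen et al. (2021) analyze federated boosting, which also outputs an ensemble. We know of no earlier matching bounds on the size of the individual models in such methods.

Projected gradient methods with enlarged models are well understood for sparse vectors and low-rank matrices. There, a fixed budget exceeding the target size by a factor of order the squared condition number suffices (Jain et al., 2014), and this is sharp for hard thresholding (Liu & Barber, 2020). Theorem 1 shows that trees admit no such guarantee. Beznosikov et al. (2023) showed that greedy compression can defeat heterogeneous clients, and our lower bounds build on that mechanism. The new difficulty is to identify the globally optimal tree at every budget and in every round.

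Our upper bound adapts the comparison argument of greedy approximation (Shalev-Shwartz et al., 2010) and the increasing penalties of Yurtsever et al. (2018). The closure of trees and networks under averaging is also used by Eaton et al. (2026), who bound the disagreement of independently trained models. The iteration in Theorem 4 is a dual subgradient method, and its telescoping analysis is standard (Nedić & Ozdaglar, 2009). What we add is a choice of coupling under which a nonconvex model class causes no duality gap. Theorem 5 restricts algorithms in the spirit of Arjevani & Shamir (2015).

## 3 Method

We state FedFun with explicit model classes and then introduce a variant with memory.

### 3.1 FedFun with Bounded Models

Let $\mathcal H=L^2([0,1]^p;\mathbb R^q)$. Each of $n\ge2$ clients has a risk $R_i$ on $\mathcal H$, and $\bar R=\frac1n\sum_iR_i$. Let $L$ be the Laplacian of the communication graph. It acts on $\mathbf h\in\mathcal H^n$ by $(L\mathbf h)_i=\sum_jL_{ij}h_j$.

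Given classes $\mathcal M_k\subseteq\mathcal H$, FedFun starts from $h_i^0\in\arg\min_{\mathcal M_0}R_i$ and iterates

$$h_i^{k}\in\underset{h\in\mathcal M_k}{\arg\min}\ R_i[h]+\frac1{2\gamma_k}\|h-h_i^{k-1}\|^2+\lambda_k\langle h,(L\mathbf h^{k-1})_i\rangle. \tag{1}$$

As in the original method, $\lambda_k>0$ and $0<\gamma_k<1/(\lambda_k\|L\|)$. We allow both to change between rounds. Our upper bound for (1) assumes that the minima are attained. In the lower bounds we prove that they are attained and unique.

Let $\mathcal T_S$ be the class of axis-parallel binary decision trees with at most $S$ leaves, with arbitrary thresholds and constant leaf values. When $\mathcal M_k=\mathcal T_{S_k}$, we call $S_k$ the *budget* of round $k$.

We call a problem *uniform* if $R_i[h]=\frac\mu2\|h-y_i\|^2$ for some $y_i\in\mathcal H$. Completing the square shows that (1) then returns a nearest point of $\mathcal M_k$ to

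$$\sigma_ky_i+(1-\sigma_k)\big(\mathbf h^{k-1}-\gamma_k\lambda_kL\mathbf h^{k-1}\big)_i,\qquad \sigma_k=\frac{\gamma_k\mu}{1+\gamma_k\mu}. \tag{2}$$

The initialization is the case $\sigma_0=1$.

### 3.2 Regularizing against the History

Fix a class $\mathcal M$, a map $\Phi$ from models to a Hilbert space, and $\tau>0$. For $k\ge0$, client $i$ chooses $h_i^k\in\mathcal M$ to minimize

$$R_i[h]+\tau\sum_{t<k}\sum_jL_{ij}\langle\Phi[h],\Phi[h_j^t]\rangle. \tag{3}$$

Each client still sends one model per round. Compared with (1), the proximal term is dropped, the coupling is summed over earlier rounds, and models are compared through $\Phi$. Section 5 gives choices of $\Phi$.

## 4 Convergence

We analyze (1) with fixed and with varying budgets, and then turn to (3). Proofs not given here are in Appendix A.

**Notation.**

- $\nu$ is the second-smallest eigenvalue of $L$, and $L^+$ is its pseudoinverse.
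- $h^*$ minimizes $\bar R$, and $\mathcal E[h]=\bar R[h]-\bar R[h^*]$ is the excess risk. We write $\mathcal E[\mathbf h]=\frac1n\sum_i\mathcal E[h_i]$.
- $u_s:[0,1]\to\{\pm1\}$ alternates in sign on $s$ equal intervals, starting with $+1$.

**Assumption 1.** The communication graph is connected.

We assume this throughout. It gives $\nu>0$ and $\operatorname{tr}(L^+L)=n-1$. On an $r$-regular graph, $r\le\|L\|\le2r$.

**Assumption 2.** Each $R_i$ is quadratic with Hessian $0\preceq A_i\preceq M\,\mathrm{Id}$, and $\bar A=\frac1n\sum_iA_i\succeq\mu\,\mathrm{Id}$ for some $\mu>0$.

The Hessians need not commute, and each may be singular. Uniform problems satisfy the assumption with $M=\mu$. We measure heterogeneity by

$$\zeta^2=\frac{\|L\|}n\langle\boldsymbol\xi,L^+\boldsymbol\xi\rangle,\qquad \xi_i=\nabla R_i[h^*].$$

Since $\sum_i\xi_i=0$, this lies between the usual measure $\frac1n\sum_i\|\xi_i\|^2$ and $\|L\|/\nu$ times that measure.

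Our first theorem concerns a budget that stays fixed, as it does in the FedFun experiments.

**Theorem 1.** *Let the graph be regular and bipartite, for example a single edge or an even ring. For every $S\ge2$ there is a uniform problem with $p=2$, $q=1$, $\mu=1$, $|y_i|\le1$, $\zeta=3/4$ and $h^*\in\mathcal T_2$ on which every run of (1) with constant budget $S$ satisfies $\mathcal E[h_i^k]\ge1/32$ for all $i$ and $k$.*

In this example, each update lies within $\gamma_k/4$ of the exact Hilbert space update. The per-step error can thus be arbitrarily small while the clients learn nothing about $h^*$.

The obstruction disappears if the models always have room to absorb the target.

**Assumption 3.** For $k\ge1$, the class $\mathcal M_k$ contains $(1-t)f+tg$ for all $f\in\mathcal M_{k-1}$, $g\in\mathcal M_0$ and $t\in[0,1]$.

This holds for $\mathcal M_k=\mathcal T_{s^{k+1}}$, by attaching a copy of $g$ to each leaf of $f$.

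**Theorem 2.** *Under Assumptions 2 and 3, set*

$$k_0=\Big\lceil\frac{64M\|L\|}{\mu\nu}\Big\rceil,\qquad \lambda_k=\frac{\mu(k+k_0)}{16\|L\|},\qquad \gamma_k=\frac1{2\lambda_k\|L\|}.$$

*Let $\rho_k=k_0/(k+k_0)$ and $\Delta=\frac{\lambda_0}{2n}\langle\mathbf h^0,L\mathbf h^0\rangle$. Then*

$$\mathcal E[\mathbf h^k]\le(1+\rho_k)\Big(\inf_{h\in\mathcal M_0}\mathcal E[h]+\frac{16\zeta^2}{\mu(k+k_0)}+\rho_k^2\Delta\Big).$$

For trees, these budgets grow exponentially. To show that this is necessary, we construct client-specific structure that is a better use of additional leaves than the shared signal, at every budget below an exponential threshold.

Number the dyadic subintervals of $[0,1]$ so that $I_1=[0,1]$ and $I_v$ has left and right halves $I_{2v}$ and $I_{2v+1}$. The index $v$ has *level* $l$ if $2^l\le v<2^{l+1}$. Let $\psi_v=\mathbf 1_{I_{2v}}-\mathbf 1_{I_{2v+1}}$. For $a\in\mathbb R$ and vectors $c_1,\dots,c_{2^m-1}\in\mathbb R^n$, define

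$$z_{a,c}(x_1,x_2)=\Big(a\,u_s(x_2),\ \Big(\sum_{v\text{ of level }l}c_v\psi_v(x_1)\Big)_{0\le l<m}\Big)\in\mathbb R^{1+nm}.$$

**Lemma 1.** *Let $s$ be even. Suppose that $\|c_v\|$ is strictly decreasing in $v$, that $\langle c_v,c_w\rangle\ge0$ for all $v,w$, and that $\|c_v\|^2>8a^2/\ln s$ for all $v$. For every $1\le S<2^m$, the unique nearest point of $\mathcal T_S$ to $z_{a,c}$ is $z_{0,c'}$, where $c'_v=c_v\mathbf 1\{v<S\}$.*

FedFun preserves the hypotheses of this lemma, which gives our main lower bound.

**Theorem 3.** *Let the graph be regular, let $s$ be even, and let $\mu,\zeta_0,\varepsilon>0$. There is a uniform problem with $p=2$, $h^*\in\mathcal T_s$ and $\zeta\le\zeta_0$ on which every run of (1) with*

$$S_0,\dots,S_k\le\tfrac12\,s^{\zeta_0^2/(52\mu\varepsilon)}$$

*satisfies $\mathcal E[h_i^k]\ge\varepsilon$ for every $i$. The penalties, step sizes and budgets may be chosen with full knowledge of the problem.*

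*Proof.* Rescaling the risks and hyperparameters preserves the iterates and the ratio $\zeta_0^2/(\mu\varepsilon)$, so take $\mu=1$. Let $r$ be the degree, $a=\sqrt{2\varepsilon}$ and $m=\lfloor\zeta_0^2\ln s/(36\varepsilon)\rfloor$. Since $36/\ln2<52$, all permitted budgets are below $2^m$, and we may assume $m\ge1$. Choose $b_1>\dots>b_{2^m-1}>0$ with

$$8a^2<b_v^2\,r\ln s<9a^2.$$

Let $y_i=z_{a,c}$ with $c_v=b_vL^{1/2}e_i$, where $e_i$ is the $i$th basis vector of $\mathbb R^n$.

Since $\sum_iL^{1/2}e_i=0$, we have $h^*=z_{a,0}\in\mathcal T_s$. Also $\langle\xi_i,\xi_j\rangle=L_{ij}\sum_vb_v^2|I_v|$, so

$$\zeta^2=\frac{\|L\|}{n}(n-1)\sum_vb_v^2|I_v|\le2r\cdot\frac{9a^2m}{r\ln s}\le\zeta_0^2.$$

We claim that after each round there are functions $f_1\ge f_2\ge\dots\ge0$ on the spectrum of $L$ such that every client $i$ holds $z_{0,c}$ with $c_v=f_v(L)e_i$. Before the initialization, take $f_v=0$. If the claim holds before round $k$, then the target (2) is $z_{\sigma_ka,c}$ with $c_v=g_v(L)e_i$, where

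$$g_v(t)=\sigma_kb_v\sqrt t+(1-\sigma_k)(1-\gamma_k\lambda_kt)f_v(t).$$

The step size condition makes $1-\gamma_k\lambda_kt$ positive on the spectrum. There we therefore have

$$g_v(t)\ge\sigma_kb_v\sqrt t,\qquad g_v(t)-g_{v+1}(t)\ge\sigma_k(b_v-b_{v+1})\sqrt t.$$

Since $\langle c_v,c_w\rangle=((g_vg_w)(L))_{ii}$ and $L_{ii}=r$, these inner products are nonnegative, the norms $\|c_v\|$ strictly decrease, and

$$\|c_v\|^2\ge\sigma_k^2b_v^2r>8(\sigma_ka)^2/\ln s.$$

Lemma 1 now gives the claim after round $k$, with $f_v=g_v\mathbf 1\{v<S_k\}$.

In particular, the first output of every model is identically zero. Hence $\mathcal E[h_i^k]=\frac12\|h_i^k-h^*\|^2\ge a^2/2=\varepsilon$. □

Theorems 2 and 3 together answer our question. Fix a regular graph, an even $s$, and $\mu,M,\zeta_0$. In the worst case over problems with $h^*\in\mathcal T_s$ and $\zeta\le\zeta_0$, the largest budget $S$ needed to bring the excess risk below $\varepsilon$ satisfies

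$$\Big(\frac1{52}-o(1)\Big)\frac{\zeta_0^2}{\mu\varepsilon}\ \le\ \frac{\log S}{\log s}\ \le\ (16+o(1))\frac{\zeta_0^2}{\mu\varepsilon}\qquad(\varepsilon\to0).$$

Here the problems range over those whose initial disagreement $\Delta$ is below a sufficiently large constant. The hard problems qualify, because $\|h_i^0\|^2\le\|y_i\|^2\le2\varepsilon/\mu+\zeta_0^2/(2\mu^2)$.

The optimal trees in Lemma 1 are unique, and each is obtained from the previous one by a single split. Best-first greedy growth therefore finds them, so Theorem 3 also holds for that local solver.

We next analyze (3), which only needs the differences between clients to be linear in $\Phi$.

**Assumption 4.** On $\mathcal M$, we have $R_i[h]=\bar R[h]+\langle\theta_i,\Phi[h]\rangle+\alpha_i$ for constants $\alpha_i$ and vectors $\theta_i$ with $\sum_i\theta_i=0$.

Neither the class nor the risks need be convex. Write $\zeta_\Phi^2=\frac{\|L\|}n\langle\boldsymbol\theta,L^+\boldsymbol\theta\rangle$.

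**Theorem 4.** *Suppose that Assumption 4 holds and that each client minimizes (3) to within $\delta$.*

*(a) If $\|\Phi[h]\|\le B$ on $\mathcal M$, then*

$$\frac1{nK}\sum_{k<K}\sum_i\bar R[h_i^k]\le\inf_{\mathcal M}\bar R+\delta+\frac{\zeta_\Phi^2}{2\tau\|L\|K}+\frac{\tau\|L\|B^2}2.$$

*Optimizing $\tau$ reduces the last two terms to $\zeta_\Phi B/\sqrt K$.*

*(b) If Assumption 2 holds, $\|\Phi[h]-\Phi[h^*]\|^2\le2\|h-h^*\|^2$ on $\mathcal M$, and $\tau\le\mu/(4\|L\|)$, then*

$$\frac1K\sum_{k<K}\mathcal E[\mathbf h^k]\le2\inf_{\mathcal M}\mathcal E+2\delta+\frac{\zeta_\Phi^2}{\tau\|L\|K}.$$

For uniform problems we can take $\Phi[h]=h$, and then $\zeta_\Phi=\zeta$. With exact solves, the problem of Theorem 3 is thus solved to average excess risk $\varepsilon$ in $\lceil4\zeta_0^2/(\mu\varepsilon)\rceil$ rounds, using only $s$-leaf trees.

Finally, we show that a long history cannot be avoided. On a uniform problem, a *refit* at client $i$ chooses a budget $S$ that is a power of two. It returns a nearest point of $\mathcal T_S$ to a rational linear combination of $y_i$ and trees returned by earlier refits at any clients. Its *footprint* is the sum of the base-two logarithms of $S$ and of the budgets of the trees it combines. The coefficients may have either sign, and all choices may be adaptive. This covers client-specific budgets, as well as momentum or multipliers stored as trees.

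**Theorem 5.** *Let the graph be $r$-regular, let $s\ge2$ be a power of two, and let $\mu,\zeta_0,\varepsilon>0$. There is a uniform problem with $q=1$, $h^*\in\mathcal T_s$ and $\zeta\le\zeta_0$ with the following property. If every refit in a sequence has footprint at most*

$$\frac{\zeta_0^2\log_2s}{5\mu\varepsilon}-r,$$

*then every tree produced has excess risk at least $\varepsilon$.*

With $\Phi[h]=h$ and $\tau=\mu/(8r)$, the first $K$ rounds of (3) are refits of footprint at most $(r+1)K\log_2s$. Theorem 4(b) therefore matches this bound up to a factor $O(r)$ as $\varepsilon\to0$.

## 5 Examples

We now check the assumptions for common risks and model classes.

### 5.1 Smoothed Squared Error

FedFun smooths each training point with a kernel. Up to a constant, the resulting risk is

$$R_i[h]=\int\Big(\tfrac12w_i(x)\|h(x)\|^2-\langle g_i(x),h(x)\rangle\Big)\,dx,$$

where $w_i$ is proportional to the smoothed data density and $g_i/w_i$ is the smoothed label. Assumption 2 holds if $w_i\le M$ and the average $\bar w$ is at least $\mu$.

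Suppose that labels and predictions lie in the unit ball. Then Assumption 4 holds with

$$\Phi[h](x)=\big(h(x),\tfrac12\|h(x)\|^2\big),\qquad\theta_i=(\bar g-g_i,\ w_i-\bar w).$$

Here $B^2=5/4$, and the Lipschitz condition of Theorem 4(b) is satisfied. Part (a) needs no lower bound on the densities.

All of our hard problems arise from smoothed squared error. Each $y_i$ is constant on the cells of a regular grid. Placing one training point at the center of each cell, with that cell as its box kernel, gives a risk proportional to $\|h-y_i\|^2$.

### 5.2 Classification Losses

Let $w_{i,y}\in L^2$ be the smoothed density of class $y$ at client $i$, and let $R_i[h]=\sum_y\int w_{i,y}(x)\,\ell(h(x),y)\,dx$. Assumption 4 holds with $\Phi[h](x)=(\ell(h(x),y))_y$. Theorem 4(a) therefore applies to every bounded loss, including the zero-one loss.

### 5.3 Neural Networks and Forests

Two networks of equal depth with linear output layers can be averaged by placing them side by side. Theorem 2 thus competes with networks of width $w$ by using width $(k+1)w$ in round $k$. Likewise, it competes with an $s$-leaf tree by using forests of $k+1$ such trees. For these classes the overhead is $O(1/\varepsilon)$.

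### 5.4 Decision Trees

With one feature, a sum of trees only needs the union of their thresholds, so budgets $(k+1)s$ satisfy Assumption 3. The required size therefore jumps from $O(s/\varepsilon)$ with one feature to $s^{\Theta(1/\varepsilon)}$ with two.

For both maps $\Phi$ above, $\Phi[h]$ is a tree with the same leaves as $h$. The inner products in (3) can be computed exactly by intersecting leaves, as in FedFun.

## 6 Discussion

Our upper bounds assume that the local problems are solved well over the whole model class. They do not address the cost of doing so, and we have run no experiments. In particular, (3) gives signed weights to earlier trees, so a greedy implementation would need separate study. Theorem 4 also controls an average over rounds and says nothing about the last iterate.

The two exponential lower bounds have complementary restrictions. Theorem 3 allows arbitrary budgets and uses two features, but it needs vector outputs and a budget shared by all clients. Theorem 5 has scalar outputs and client-specific budgets, but it uses many features, budgets that are powers of two, and rational coefficients.

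Two questions remain open. Our bounds are tight in terms of $\zeta$, but we do not know whether the factor $\|L\|/\nu$ is necessary when heterogeneity is measured by $\frac1n\sum_i\|\xi_i\|^2$. Also, our hard problems have clients that disagree about labels. When all clients share a minimizer, $\zeta=0$, and the required size is undetermined.

## References

Andrei Afonin and Sai Praneeth Karimireddy. Towards model agnostic federated learning using knowledge distillation. In *ICLR*, 2022.

Anonymous. Decentralized federated learning with function space regularization. Manuscript under double-blind review.

Yossi Arjevani and Ohad Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Aleksandr Beznosikov, Samuel Horváth, Peter Richtárik, and Mher Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research*, 24, 2023.

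David Donoho. CART and best-ortho-basis: A connection. *Annals of Statistics*, 25(5), 1997.

Eric Eaton, Surbhi Goel, Marcel Hussing, Michael Kearns, Aaron Roth, Sikata Bela Sengupta, and Jessica Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

Ky Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35, 1949.

Prateek Jain, Ambuj Tewari, and Purushottam Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.

Alexander Jung et al. Towards model-agnostic federated learning over networks. arXiv:2302.04363, 2023.

Haoyang Liu and Rina Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4), 2020.

Angelia Nedić and Asuman Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4), 2009.

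Ryan O'Donnell and Rocco Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3), 2007.

Shai Shalev-Shwartz, Nathan Srebro, and Tong Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

Zebang Shen, Hamed Hassani, Satyen Kale, and Amin Karbasi. Federated functional gradient boosting. arXiv:2103.06972, 2021.

Akihito Taya, Takayuki Nishio, Masahiro Morikura, and Koji Yamamoto. Decentralized and model-free federated learning: Consensus-based distillation in function space. *IEEE Transactions on Signal and Information Processing over Networks*, 8, 2022.

Akihito Taya, Yuuki Nishiyama, and Kaoru Sezaki. Function-space ADMM for decentralized federated learning: A control theoretic perspective. arXiv:2605.09356, 2026.

Alp Yurtsever, Olivier Fercoq, Francesco Locatello, and Volkan Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In *ICML*, 2018.

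## A Proofs

We discard leaves of measure zero. For a tree partition, let $P$ be the orthogonal projection that averages over each leaf. The best tree for a target $z$ on this partition is $Pz$, with squared error $\|z\|^2-\|Pz\|^2$. Finding a nearest tree therefore amounts to maximizing $\|Pz\|^2$. In the plane, we write a leaf as $C=I\times J$.

### A.1 Fixed budgets

**Lemma 2.** *If $|t|\ge3a>0$, the unique nearest point of $\mathcal T_S$ to $z=t\,u_S(x_1)+a\,u_2(x_2)$ is $t\,u_S(x_1)$.*

*Proof.* Write $\chi=u_S(x_1)$, $u=u_2(x_2)$ and $\eta=1-\|P\chi\|^2$. Let $\bar\chi$ and $\bar u$ denote means over a leaf. The mean of $|\chi-\bar\chi|$ over the leaf is $1-\bar\chi^2$. Since $\langle\chi,u\rangle=0$,

$$|\langle P\chi,Pu\rangle|=|\langle P\chi-\chi,u\rangle|\le\eta.$$

On a leaf, put $\alpha=\min(1,1/(S|I|))$ and $\beta=1/|J|-1$. Then $|\bar\chi|\le\alpha$, $|\bar u|\le\min(1,\beta)$ and $\alpha(1+\beta)\le1/(S|C|)$. Hence

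$$\bar u^2\le\min(1,\beta)\le1-\alpha+\alpha\beta\le2(1-\bar\chi^2)+\frac1{S|C|}-1.$$

Multiplying by $|C|$ and summing over at most $S$ leaves gives $\|Pu\|^2\le2\eta$. Consequently,

$$\|Pz\|^2\le t^2-\eta\,(t^2-2|t|a-2a^2).$$

The factor in parentheses is positive, and the partition into $S$ equal vertical strips attains $t^2$. Every optimal partition thus has $\eta=0$, which gives $P\chi=\chi$ and $Pu=0$. □

*Proof of Theorem 1.* Let $\kappa_i=\pm1$ according to the side of the bipartition. Then $L\kappa=\|L\|\kappa$ and $\sum_i\kappa_i=0$. With $\chi$ and $u$ as above, put $y_i=(u+3\kappa_i\chi)/4$. This gives $h^*=u/4$ and $\zeta=3/4$.

By Lemma 2, $h_i^0=\frac34\kappa_i\chi$. Suppose that $h_i^{k-1}=t_{k-1}\kappa_i\chi$ for all $i$, with $t_{k-1}>0$. Then the target (2) is $t_k\kappa_i\chi+\sigma_ku/4$, where

$$t_k=\tfrac34\sigma_k+(1-\sigma_k)(1-\gamma_k\lambda_k\|L\|)\,t_{k-1}\ge\tfrac34\sigma_k.$$

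Lemma 2 gives $h_i^k=t_k\kappa_i\chi$, at distance $\sigma_k/4<\gamma_k/4$ from the target. All iterates are orthogonal to $h^*$, so their excess risk is at least $\frac12\|h^*\|^2=1/32$. □

### A.2 Growing budgets

Write $(\mathbf A\mathbf d)_i=A_id_i$.

**Lemma 3.** *Under Assumption 2, if $\rho\ge4M/(\lambda\nu)$, then every $\mathbf d\in\mathcal H^n$ satisfies*

$$\mu\|\mathbf d\|^2\le\sum_i\langle d_i,\bar Ad_i\rangle\le(1+\rho)\big\langle\mathbf d,(\mathbf A+\tfrac\lambda2L)\mathbf d\big\rangle.$$

*Proof.* The first inequality is immediate. For the second, write $\mathbf d=\bar{\mathbf d}+\mathbf d'$, where each component of $\bar{\mathbf d}$ is the mean of the $d_i$. By Young's inequality,

$$\sum_i\langle d_i,\bar Ad_i\rangle\le\langle\bar{\mathbf d},\mathbf A\bar{\mathbf d}\rangle+M\|\mathbf d'\|^2\le(1+\rho)\langle\mathbf d,\mathbf A\mathbf d\rangle+(2+1/\rho)M\|\mathbf d'\|^2.$$

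Finally, $(2+1/\rho)M\le(1+\rho)\lambda\nu/2$ and $\nu\|\mathbf d'\|^2\le\langle\mathbf d,L\mathbf d\rangle$. □

*Proof of Theorem 2.* Let $\varphi_k[\mathbf h]=\sum_iR_i[h_i]+\frac{\lambda_k}2\langle\mathbf h,L\mathbf h\rangle$. Fix $h^\circ\in\mathcal M_0$, and put $\mathbf h^\circ=(h^\circ,\dots,h^\circ)$ and $G_k=\varphi_k[\mathbf h^k]-n\bar R[h^\circ]$. The initialization gives $G_0\le n\Delta$. Our parameters satisfy $4M/(\lambda_k\nu)\le\rho_k\le1$, so Lemma 3 applies with $\lambda=\lambda_k$ and $\rho=\rho_k$.

Up to a constant, the sum of the objectives in (1) at $\mathbf g\in\mathcal M_k^n$ is

$$\varphi_k[\mathbf g]+\frac1{2\gamma_k}\|\mathbf g-\mathbf h^{k-1}\|^2-\frac{\lambda_k}2\langle\mathbf g-\mathbf h^{k-1},L(\mathbf g-\mathbf h^{k-1})\rangle.$$

This is at least $\varphi_k[\mathbf g]$, and $\mathbf h^k$ minimizes it. Hence $\varphi_k[\mathbf h^k]\le\varphi_k[\mathbf g]+\frac1{2\gamma_k}\|\mathbf g-\mathbf h^{k-1}\|^2$ for every $\mathbf g\in\mathcal M_k^n$.

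Take $t=2/(k+k_0)$ and $\mathbf g=(1-t)\mathbf h^{k-1}+t\mathbf h^\circ$, which is feasible by Assumption 3. Put $\mathbf d=\mathbf h^{k-1}-\mathbf h^\circ$. Since $\varphi_k$ is quadratic,

$$\varphi_k[\mathbf g]=(1-t)\varphi_k[\mathbf h^{k-1}]+t\,n\bar R[h^\circ]-\tfrac{t(1-t)}2\langle\mathbf d,(\mathbf A+\lambda_kL)\mathbf d\rangle.$$

Moreover, $\varphi_k[\mathbf h^{k-1}]=\varphi_{k-1}[\mathbf h^{k-1}]+\frac{t\lambda_k}4\langle\mathbf d,L\mathbf d\rangle$ and $t/\gamma_k=\mu/4$. Therefore

$$G_k\le(1-t)G_{k-1}-\tfrac{t(1-t)}2\big\langle\mathbf d,(\mathbf A+\tfrac{\lambda_k}2L)\mathbf d\big\rangle+\tfrac{t\mu}8\|\mathbf d\|^2\le(1-t)G_{k-1},$$

where the last step uses Lemma 3 and $t\le1/2$. Iterating gives

$$G_k\le\frac{k_0(k_0-1)}{(k+k_0)(k+k_0-1)}\,n\Delta\le\rho_k^2\,n\Delta.$$

Now put $d_i=h_i^k-h^*$ instead. Expanding the risks at $h^*$ gives

$$G_k+n\mathcal E[h^\circ]=\langle\boldsymbol\xi,\mathbf d\rangle+\tfrac12\langle\mathbf d,(\mathbf A+\lambda_kL)\mathbf d\rangle.$$

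Since $\sum_i\xi_i=0$, we have $\langle\boldsymbol\xi,\mathbf d\rangle\ge-\frac1{\lambda_k}\langle\boldsymbol\xi,L^+\boldsymbol\xi\rangle-\frac{\lambda_k}4\langle\mathbf d,L\mathbf d\rangle$. With Lemma 3, this yields

$$\frac{n\,\mathcal E[\mathbf h^k]}{1+\rho_k}\le\tfrac12\big\langle\mathbf d,(\mathbf A+\tfrac{\lambda_k}2L)\mathbf d\big\rangle\le G_k+n\mathcal E[h^\circ]+\frac{n\zeta^2}{\lambda_k\|L\|}.$$

Substitute $\lambda_k$ and the bound on $G_k$, and take the infimum over $h^\circ$. □

### A.3 The optimal tree at every budget

The correspondence between dyadic trees and Haar functions is classical (Donoho, 1997). Here we must also rule out all non-dyadic trees. We use the trace argument of Fan (1949), keeping track of what is lost by splitting on $x_2$.

*Proof of Lemma 1.* Fix a tree partition with at most $S$ leaves. Put

$$\hat\psi_v=\frac{\psi_v(x_1)}{\sqrt{|I_v|}},\qquad p_v=\|P\hat\psi_v\|^2\in[0,1],\qquad\omega_v=\|c_v\|^2|I_v|.$$

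Let $b=\min_v\|c_v\|$ and $u=u_s(x_2)$. The weights $\omega_v$ strictly decrease. The partition that bisects $I_1,\dots,I_{S-1}$ has $S$ leaves and gives $Pz_{a,c}=z_{0,c'}$, with squared norm $\sum_{v<S}\omega_v$. We show that it is the only maximizer.

*Step 1: cross terms.* Consider a leaf and a single level. The integral $\int_I\psi_v$ can be nonzero only if $I_v$ contains an endpoint of $I$ in its interior. If there are two such intervals, then $I$ meets the left one in a final segment and the right one in an initial segment. The two integrals are then nonpositive and nonnegative, respectively. Since $\langle c_v,c_w\rangle\ge0$, their cross term is nonpositive. Different levels occupy different outputs, so

$$\|Pz_{a,c}\|^2\le\sum_v\omega_vp_v+a^2\|Pu\|^2. \tag{4}$$

*Step 2: a trace bound.* The constant function and the $\hat\psi_v$ are orthonormal on $[0,1]$. Bessel's inequality for $\mathbf 1_I$ gives

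$$1+\sum_vp_v=\sum_C\frac{|J|}{|I|}\Big(|I|^2+\sum_v\Big(\int_I\hat\psi_v\Big)^2\Big)\le\sum_C|J|\le S-\sum_C(1-|J|).$$

Since $\omega_v\le\omega_S$ for $v\ge S$, it follows that

$$\sum_{v<S}\omega_v-\sum_v\omega_vp_v\ \ge\ \Lambda:=\sum_{v<S}(\omega_v-\omega_S)(1-p_v)+\omega_S\sum_C(1-|J|). \tag{5}$$

*Step 3: the cost of splitting on $x_2$.* If $I_v\subseteq I$, then $P\hat\psi_v$ vanishes on $C$. Hence

$$1-p_v=\|\hat\psi_v-P\hat\psi_v\|^2\ge\sum_{C:\,I_v\subseteq I}|J|.$$

This bounds $\Lambda$ below by a sum of contributions from the leaves.

Let $j$ be the level of $S$. Fix a leaf, put $t=1/|J|$, and let $N$ be the number of levels $l<j$ with $2^{-l}\le|I|/4$. At each such level, the intervals $I_v\subseteq I$ have total length at least $|I|/2$. Each of them satisfies $\omega_v-\omega_S\ge\omega_v/2\ge b^2|I_v|/2$. The leaf therefore contributes at least $Nb^2|C|/4$ to the first sum in $\Lambda$.

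The definition of $N$ gives $2^{-(j-N-1)}>|I|/4$, so $\omega_S\ge b^22^{-j}\ge b^2|I|\,2^{-N-3}$. The leaf thus contributes at least $b^2|C|\,2^{-N-3}(t-1)$ to the second sum. Finally,

$$\ln t=N\ln2+\ln(2^{-N}t)\le N+2^{-N}(t-1).$$

Summing over the leaves gives

$$\Lambda\ge\frac{b^2}8\sum_C|C|\ln\frac1{|J|}. \tag{6}$$

*Step 4: the gain from splitting on $x_2$.* Since $s$ is even, $u_s$ has integral zero. Its mean $\bar u$ over $J$ satisfies $|\bar u|\le\min(1,t/s,t-1)$. We claim that $\bar u^2\le\ln t/\ln s$.

- For $t\ge s$, this is immediate.
- For $2\le t\le s$, use $\bar u^2\le t^2/s^2$ and the fact that $(\ln t)/t^2$ decreases on $[2,\infty)$.
- For $1\le t\le2$, use $\bar u^2\le(t-1)t/s\le(2/s)\log_2t$ and the inequality $2\log_2s\le s$, valid for even $s$.

Together with (6), this gives $\|Pu\|^2\le8\Lambda/(b^2\ln s)$.

Combining the last bound with (4) and (5),

$$\sum_{v<S}\omega_v-\|Pz_{a,c}\|^2\ge\Big(1-\frac{8a^2}{b^2\ln s}\Big)\Lambda.$$

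The factor is positive by hypothesis, so a maximizing partition has $\Lambda=0$. Then $p_v=1$ for all $v<S$. On scalar functions, the range of $P$ has dimension at most $S$ and contains $1,\psi_1,\dots,\psi_{S-1}$, so it equals their span. Thus $Pz_{a,c}=z_{0,c'}$. □

### A.4 Memory

*Proof of Theorem 4.* Put $F_i^k=\Phi[h_i^k]$ and $\mathbf w^k=\boldsymbol\theta+\tau\sum_{t<k}L\mathbf F^t$, so that $\sum_iw_i^k=0$. Up to a constant, (3) equals $\bar R[h]+\langle w_i^k,\Phi[h]\rangle$. Comparing with any $h^\circ\in\mathcal M$ and summing over clients gives

$$\sum_i\bar R[h_i^k]\le n\bar R[h^\circ]+n\delta-\langle\mathbf w^k,\mathbf F^k\rangle.$$

Let $V_k=\langle\mathbf w^k,L^+\mathbf w^k\rangle\ge0$. Since $LL^+\mathbf w^k=\mathbf w^k$,

$$V_{k+1}=V_k+2\tau\langle\mathbf w^k,\mathbf F^k\rangle+\tau^2\langle\mathbf F^k,L\mathbf F^k\rangle.$$

Summing over $k<K$ and using $V_0=n\zeta_\Phi^2/\|L\|$, we obtain

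$$\frac1{nK}\sum_{k<K}\sum_i\bar R[h_i^k]\le\bar R[h^\circ]+\delta+\frac{\zeta_\Phi^2}{2\tau\|L\|K}+\frac\tau{2nK}\sum_{k<K}\langle\mathbf F^k,L\mathbf F^k\rangle. \tag{7}$$

For (a), use $\langle\mathbf F^k,L\mathbf F^k\rangle\le n\|L\|B^2$. For (b), subtracting $\Phi[h^*]$ from every component leaves this quadratic form unchanged, so

$$\langle\mathbf F^k,L\mathbf F^k\rangle\le2\|L\|\sum_i\|h_i^k-h^*\|^2\le\frac{4n\|L\|}\mu\,\mathcal E[\mathbf h^k].$$

The last term of (7) is then at most half the average excess risk. Subtract $\bar R[h^*]$ from both sides and rearrange. □

For Theorem 5, let $\chi_j(x)=u_2(x_j)$. Call $d\ge1$ of the features *signal features*, and let $\pi$ be the product of their $\chi_j$. The next lemma uses the standard relation between query probabilities and tree size; see O'Donnell & Servedio (2007).

**Lemma 4.** *Let $z=a\pi+\sum_jc_j\chi_j$, where the sum runs over the other features and the nonzero $|c_j|$ are distinct. Suppose that $a=0$, or that at least $D$ of the $c_j^2$ exceed $a^2/d$. Then the unique nearest point of $\mathcal T_{2^D}$ to $z$ is the sum of the $D$ terms $c_j\chi_j$ of largest magnitude, or of all nonzero terms if there are fewer.*

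*Proof.* The claim is clear if $D=0$, or if $a=0$ and at most $D$ terms are nonzero. Exclude these cases.

First consider a Boolean tree that queries the bits $\chi_j$ without repetition. Let $Q_j$ be the event that bit $j$ is queried, and let $q_j$ be its probability. Then $P\chi_j=\chi_j\mathbf 1_{Q_j}$, and $Q_j$ does not depend on bit $j$. Hence $P\chi_j$ is orthogonal to every function that does not depend on that bit, and all cross terms in $\|Pz\|^2$ vanish. Also, $\|P\pi\|^2$ is the probability that all signal bits are queried. Thus

$$\|Pz\|^2\le\sum_{j\text{ not signal}}c_j^2q_j+\frac{a^2}d\sum_{j\text{ signal}}q_j.$$

The sum of all the $q_j$ is the expected depth. This equals the entropy in bits of the leaf reached, which is at most $D$. By hypothesis, the $D$ largest coefficients on the right belong to non-signal bits and strictly exceed the rest. The bound is therefore maximized only by always querying exactly those bits, and that tree attains it.

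For general thresholds, write $x_j=(1-\chi_j)/4+\omega_j$, where the $\omega_j\in[0,1/2)$ are independent of the bits. For fixed $\omega$, a tree reduces to a Boolean tree with no more leaves. Its squared error is the average of the errors of these Boolean trees. A nearest tree must therefore equal the unique Boolean optimum for almost every $\omega$. □

*Proof of Theorem 5.* Rescale so that $\mu=1$. Put $d=\log_2s$, $a=\sqrt{2\varepsilon}$ and $m=\lfloor\zeta_0^2d/(5r\varepsilon)\rfloor$. Every permitted footprint is below $rm$.

Use $d$ signal features and $m$ further features for each edge. Orient the edges. For a feature $j$ of an edge, let $\kappa_j\in\mathbb R^n$ equal $1$ at the head, $-1$ at the tail and $0$ elsewhere. Choose $b_j>0$ with pairwise irrational ratios and $a^2<d\,b_j^2<\frac54a^2$. Let

$$y_i=a\pi+\sum_j(\kappa_j)_i\,b_j\chi_j.$$

Then $h^*=a\pi\in\mathcal T_s$. Since $\sum_j\kappa_j\kappa_j^\top=mL$,

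$$\zeta^2=\frac{\|L\|}n\sum_jb_j^2\,\kappa_j^\top L^+\kappa_j\le2r\cdot\frac{5a^2}{4d}\,m\le\zeta_0^2.$$

We show by induction that each tree produced with budget $2^D$ has the form $\sum_jc_j\chi_j$, where the sum is over edge features, $c_j\in\mathbb Qb_j$, and at most $D$ coefficients are nonzero.

Consider a refit at client $i$ with budget $2^D$ that gives $y_i$ the rational weight $\sigma$. By induction, its target is $\sigma a\pi+\sum_jc_j\chi_j$ with $c_j\in\mathbb Qb_j$. The nonzero $|c_j|$ are therefore distinct. The trees being combined involve at most $rm-D$ features in total. So at least $D$ of the $rm$ features on the edges at $i$ satisfy $|c_j|=|\sigma|b_j$. If $\sigma\ne0$, these features have $c_j^2>(\sigma a)^2/d$. Lemma 4 thus applies whether or not $\sigma=0$, and it completes the induction.

Every tree produced is orthogonal to $h^*$, so its excess risk is at least $a^2/2=\varepsilon$. □
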